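# Stale Bayesian Heads as a Source of Decision Focus

Claude

*Autonomous unpublished manuscript*

## Abstract

BayesianSPO fits per-arm heads by least squares and trains a shared linear representation with a masked decision-focused loss. Its heads are *stale*: they keep statistics computed from earlier features. When the representation is at least as wide as the context, changing it is only a change of basis, so it is unclear how the decision-focused loss can have any lasting effect. We show that staleness provides the mechanism. If the features converge to a full-rank map, or if the heads are rebuilt on features that do not collapse, the predictor reverts to least squares. With stale heads, it can instead converge to a stationary point of the masked SPO+ update while the features drift forever along a matrix power law. We prove this, after a warm start, for nondegenerate near-linear costs on general feasible sets. For a family of one-feature problems, we determine how large a correction the drift can sustain. With step sizes of order $t^{-1/2}$, the sharp thresholds are $2/3$ and $6/5$ times the least-squares slope. Rebuilding the heads gives linear regret for every factor above $1$. A preconditioned step widens the range to $(0,2)$, which no polynomially bounded feature sequence can improve.

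## 1 Introduction

Consider a courier who predicts the cost of a delivery from its length and outsources the job whenever the prediction exceeds a fixed fee. Least squares fits the observed costs of long and short jobs alike. The decision depends only on where the predicted cost crosses the fee. If costs are not proportional to length, the slope that makes the right decisions can differ from the least-squares slope, however much data is collected. Decision-focused learning (DFL) is meant to find the former.

Dhakal et al. [8] propose BayesianSPO for online DFL under semi-bandit feedback. Only its representation receives a decision-focused gradient. Its predictions come from ridge regressions on that representation, which in their main benchmarks is linear and wider than the context. Least squares is invariant under invertible changes of features. This raises a basic question: *what does BayesianSPO converge to, and how can its limit differ from least squares?*

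The answer lies in a detail that [8] treats as an approximation and suggests removing by replay. The heads are fitted to past features and evaluated on current ones. If one feature grows like $t^a$, this mismatch multiplies the least-squares prediction by

$$\frac{t^a\sum_{s<t}s^a}{\sum_{s<t}s^{2a}}\longrightarrow\frac{1+2a}{1+a}.\tag{1}$$

A representation that keeps moving can therefore hold the predictor away from least squares. We show that the masked gradient finds such a motion by itself.

We make four contributions. (1) We show that settled features and replayed heads both return the predictor to least squares. (2) We prove that the joint stochastic dynamics converge with moving features, and identify the drift. (3) We give a two-arm instance on which this drift separates sublinear from linear regret. (4) We find the sharp range of corrections in the courier problem and give a step that attains the largest possible range.

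## 2 Related Work and Positioning

Last-layer methods differ in how they maintain the head and how far they let the features move.

Table 1: Treatments of a closed-form last layer.

| | **Fixed or nearly fixed features** | **Moving features** |
|---|---|---|
| **Refitted or realigned head** | Abbasi-Yadkori et al. [1] | Riquelme et al. [15], Nabati et al. [14] |
| **Stale head** | Xu et al. [17] | **This work** |

**Refitted heads.** Neural-linear bandits handle representation drift by recomputing past features [15] or matching likelihoods [14]. Supervised analyses keep the last layer near its optimum for the current features [13] or update it proximally [10]. In these works, the head and the representation both fit squared prediction error.

**Stale heads.** Xu et al. [17] bound the regret of UCB with stale statistics for very wide networks and very small steps, so that the representation stays near initialization. The closest work is Dhakal et al. [8]. They observe that a fixed wide linear map acts as a shared regularizer. They bound regret with the map held fixed, bound a detached training loss separately, and leave the analysis of changing coordinates open.

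**Decision-focused learning.** The SPO+ loss is due to Elmachtoub and Grigas [9]. DFL has since been studied online with full feedback [6], offline with partial feedback [12], and on-policy with partial feedback [3].

**Stale heads with moving features (our setting).** Here the head and the representation pursue different objectives, and the representation need not converge. We know of no earlier limit theorem for this case. Our tools are standard: two-timescale stochastic approximation [2, 4], exponential drift bounds [11], recursive residuals [5], and the elliptical potential [1]. Our preconditioner is borrowed from scaled gradient descent [16].

## 3 Problem Setup and Reversion to Least Squares

**Protocol.** The context–cost pairs $(x_t,c_t)\in\mathbb R^d\times\mathbb R^n$ are i.i.d. and bounded, with $n\ge d$. A constant coordinate of $x_t$ can supply the bias. For $\mathcal W\subseteq\{0,1\}^n$, the solver $w^\star(c)$ minimizes $c^\top w+b(w)$ with a fixed tie rule. The fee $b$ is known, and [8] corresponds to $b=0$. Let $R_T$ be the pseudo-regret against the best action for $\mathbb E[c_t\mid x_t]$. We call regret *linear* if $\limsup R_T/T>0$.

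A subscript $S$ sets the coordinates outside $S$ to zero. Matrix norms are Frobenius unless marked otherwise.

**The learner.** With features $h_t=W_t^\top x_t\in\mathbb R^q$ and $\lambda>0$, arm $i$ keeps

$$A_{t,i}=\lambda I+\sum_{s<t:\,i\in S_s}h_sh_s^\top,\qquad \theta_{t,i}=A_{t,i}^{-1}\sum_{s<t:\,i\in S_s}c_{s,i}h_s,\qquad \sigma_{t,i}^2=h_t^\top A_{t,i}^{-1}h_t .$$

Let $\Theta_t$ have columns $\theta_{t,i}$. The *predictor* is $U_t=W_t\Theta_t$, with columns $u_{t,i}$ and predictions $p_t=U_t^\top x_t$. The learner plays $w^\star(p_t-\beta_t\sigma_t)$, where $0\le\beta_t=O(\log t)$, and observes the costs on its support $S_t$.

The completed vector $\bar c_t$ equals $c_t$ on $S_t$ and $p_t$ elsewhere. With post-update predictions $p_t^+=\Theta_{t+1}^\top h_t$, the representation step is

$$g_t=\big(w^\star(\bar c_t)-w^\star(2p_t^+-\bar c_t)\big)_{S_t},\qquad W_{t+1}=W_t-\eta_t\,x_t(\Theta_{t+1}g_t)^\top .\tag{2}$$

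This is Algorithm 1 of [8] with posterior-mean completion and the factor $2/n$ absorbed into $\eta_t$. We take $\eta_t=\eta t^{-\alpha}$ with $\eta>0$ and $0<\alpha<1$. The schedule in [8] has $\alpha=1/2$.

We assume that $W_1$ has rank $d$. All features and heads remain in its row space, so we may take $q=d$. In a *warm start*, rounds $t<t_0$ follow a fixed logging policy and leave $W_t=W_1$.

**Replay.** The replay variant rebuilds the heads in every round, replacing each $h_s$ by $W_t^\top x_s$.

**Reversion to least squares.** Let $X_{t,i}=\sum_{s<t:\,i\in S_s}x_sx_s^\top$. Let $\hat u_{t,i}$ be the least-squares fit of arm $i$'s observed costs on the raw contexts.

**Proposition 1 (Reversion).** *Suppose $\liminf\lambda_{\min}(X_{t,i})/t>0$. Then $u_{t,i}-\hat u_{t,i}\to0$ and $\sigma_{t,i}=O(t^{-1/2})$ in either of the following cases:*

*(a) the heads are stale and $W_t$ converges to an invertible matrix;*

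*(b) the heads are replayed and $t\,\lambda_{\min}(W_tW_t^\top)\to\infty$.*

The training loss plays no role in this statement. Unless the features collapse, a lasting correction requires both stale heads and features that never converge.

## 4 Decision Focus through Feature Drift

**Coordinates that move with the heads.** Let $\Xi_t$ consist of the first $d$ columns of $\Theta_t$, and set

$$Z_t=W_t\Xi_t,\qquad V_t=\Xi_t^{-1}\Theta_t,\qquad Q_{t,i}=\Xi_t^\top A_{t,i}\Xi_t/t .$$

Then $U_t=Z_tV_t$, and the first $d$ columns of $V_t$ form the identity. The representation step changes only $Z_t$. The slow state $y_t=(V_t,Q_{t,1},\dots,Q_{t,n})$ changes only through head updates.

For a predictor $U$, let $p=U^\top x$ and $S=\operatorname{supp}w^\star(p)$, and compute $g$ with $p^+=p$. Define

$$\Sigma_i(U)=\mathbb E[xx^\top;\,i\in S],\qquad \delta_i(U)=\mathbb E[x(c_i-p_i);\,i\in S],\qquad G(U)=\mathbb E[xg^\top].$$

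The equations $\delta_i(U)=0$ say that $U$ is the least-squares fit to its own observations. The equation $G(U)U^\top=0$ says that the mean representation step vanishes.

A *$\zeta$-perturbed round at $U$* may change the selection scores, and the observed coordinates of $p^+$, by vectors of norm at most $\zeta$. This accounts for the UCB bonus and the head update.

**Assumption 1 (Few near-ties).** *On a bounded open set $\mathcal U$ of predictors, a $\zeta$-perturbation changes the action with probability at most $C\zeta$.*

In particular, $\Sigma_i$ and $\delta_i$ are Lipschitz on $\mathcal U$.

**Assumption 2 (Stability with frozen heads).** *On an open set $\mathcal V$ of matrices $[I,\ \cdot\ ]$, there is a Lipschitz map $Z^*$ into invertible matrices with $Z^*(V)V\in\mathcal U$. For some $\gamma>0$, every $\zeta$-perturbed round at $ZV\in\mathcal U$ with $V\in\mathcal V$ satisfies*

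$$\mathbb E\big[x^\top(Z-Z^*(V))Vg\big]\ge\gamma\|Z-Z^*(V)\|^2-C\zeta .$$

**The head flow.** For $V\in\mathcal V$ and $Q_i\succ0$, put $Z=Z^*(V)$. Let $\Delta(y)$ have columns $Q_i^{-1}Z^\top\delta_i(ZV)$, and let $D(y)$ be its first $d$ columns. Define $\dot y=F(y)$ by

$$\dot V=\Delta-DV,\qquad \dot Q_i=Z^\top\Sigma_i(ZV)Z-Q_i+D^\top Q_i+Q_iD.\tag{3}$$

**Assumption 3 (Warm start).** *The logging policy has second moments $\Sigma_i^{\log}\succ0$ and least-squares fit $Z^0V^0$, with $Z^0$ invertible. The flow from $y^0=(V^0,(Z^{0\top}\Sigma_i^{\log}Z^0)_i)$ stays in its domain and converges there to a locally exponentially stable equilibrium $y^*$. Moreover, $ZV^0\in\mathcal U$ whenever $\|Z-Z^*(V^0)\|\le\chi\|Z^0-Z^*(V^0)\|$, where $\chi$ is the condition number of $W_1^{-1}Z^0$.*

We verify all three assumptions in each application below. Write $V^*$ for the first component of $y^*$, and set

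$$U^*=Z^*(V^*)V^*,\qquad \Lambda=-Z^*(V^*)\,D(y^*)\,Z^*(V^*)^{-1}.$$

Let $a_-$ and $a_+$ be the smallest and largest real parts of the eigenvalues of $\Lambda$.

**Theorem 1 (Drift law).** *Under Assumptions 1–3, suppose that*

$$2a_+-4a_-<\alpha,\qquad 3a_+-a_-<1-\alpha.\tag{4}$$

*With probability tending to one as $t_0\to\infty$, update (2) satisfies $\sigma_{t,i}=O(t^{-1/2})$ and*

$$U_t\to U^*,\qquad W_{\lfloor st\rfloor}W_t^{-1}\to\exp(\Lambda\log s)\quad\text{for every }s\ge1.$$

*The matrix $\Lambda$ is zero exactly when $U^*$ is the least-squares fit to its own observations. The same conclusions hold without (4) for the preconditioned step*

$$W_{t+1}=W_t-\eta_t\,x_t(\Theta_{t+1}g_t)^\top(\Xi_{t+1}\Xi_{t+1}^\top)^{-1}.\tag{5}$$

The heads keep pulling toward least squares, and the representation keeps cancelling that pull. The drift $\Lambda$ is the result (Appendix A.2).

**Near-linear costs.** Let $b=0$ and $x=(1,x')$, where $x'$ has bounded support and bounded density. Let

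$$c=\nu^\top x+\varepsilon\psi(x)+\xi,\qquad \|\psi\|\le1,\quad \varepsilon\ge0.$$

The noise $\xi$ is independent of $x$ and has an even, compactly supported $C^3$ density. For $v\in\mathbb R^S$, define the concave function

$$\Gamma_{S,p}(v)=\mathbb E\min_{w\in\mathcal W}(p+v+\xi_S)^\top w .$$

Write $H_x=-\nabla^2\Gamma_{S,p}(0)$ at $p=\nu^\top x$ and $S=\operatorname{supp}w^\star(p)$. We need two nondegeneracy conditions.

- **(N1)** The first $d$ columns of $\nu$ are independent. Distinct actions have $\nu(w-w')\ne0$, and $w^\star(\nu^\top x)$ selects each arm with positive probability.
- **(N2)** For every nonzero $d\times d$ matrix $E$, the vector $e=((E\nu)^\top x)_S$ satisfies $\mathbb E[e^\top H_xe]>0$.

Remark 1 gives simple criteria for (N2).

**Theorem 2 (General feasible sets).** *Under (N1) and (N2), there is $\varepsilon_0>0$ such that the following holds. Let $\varepsilon\le\varepsilon_0$, and let the logging policy be greedy for a predictor within $\varepsilon_0$ of $\nu$. Then Theorem 1 applies to update (2), with*

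$$G(U^*)U^{*\top}=0,\qquad U^*=\nu+O(\varepsilon),\qquad \Lambda=O(\varepsilon).$$

For $\varepsilon=0$, this proves consistency and $R_T=o(T)$ while both layers are trained. For $\varepsilon>0$, the limit is stationary for masked SPO+ even when least squares is not.

**Corollary 1 (Two-arm separation).** *Select one of two arms. Let $x=(1,s)$ with $s$ uniform on $[-1,1]$, and let*

$$c_1=1+s+\varepsilon\mathbf 1\{s<-\tfrac12\}+\xi_1,\qquad c_2=1-s+\xi_2 .$$

*The noises are independent, with an even $C^3$ density that is positive exactly on $(-\frac14,\frac14)$. For small $\varepsilon>0$ and the warm start of Theorem 2, update (2) has $R_T=o(T)$ with probability tending to one. Almost surely, every run satisfying case (a) or (b) of Proposition 1 has linear regret.*

## 5 The Sharp Range of Corrections

**Setup.** We return to the courier. Take $d=n=1$, $\mathcal W=\{0,1\}$, $b(0)=1$ and $b(1)=0$. Driving costs $c$ and reveals it, while outsourcing costs $1$ and reveals nothing. The length $x$ has a density on $[0,2]$ that is bounded above and away from zero. The cost is

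$$c=1+K(x-1),\qquad k_0\le K\le2-k_0,$$

where $k_0>0$ and $K$ may be random and depend arbitrarily on $x$.

Driving is optimal when $x<1$. The slope $u=1$ has zero SPO+ loss and is the only slope whose greedy decisions are optimal. Its ratio to the least-squares slope on the driven jobs is

$$\rho=\frac{\mathbb E[x^2;\,x<1]}{\mathbb E[xc;\,x<1]},$$

where we assume that the denominator is positive. Every $\rho>0$ occurs for a suitable density and constant $K$. The warm start always drives. Define

$$\rho_-=\frac{2-2\alpha}{2-\alpha},\qquad \rho_+=\frac{4-2\alpha}{3-\alpha},\qquad a=\frac{\rho-1}{2-\rho}.$$

**Theorem 3 (Sharp range).**

*(a) If $\rho_-<\rho<\rho_+$, then with probability tending to one as $t_0\to\infty$, update (2) satisfies*

$$u_t\to1,\qquad R_T=o(T),\qquad |W_t|=t^{a+o(1)}.$$

*(b) Fix any $t_0$. If $\rho>\rho_+$, update (2) almost surely has linear regret. If $\rho<\rho_-$, then almost surely $u_t\not\to1$.*

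*(c) Update (5) satisfies the conclusion of (a) for every $0<\rho<2$. If $\rho\ge2$, stale heads almost surely have linear regret under every predictable, polynomially bounded feature sequence.*

*(d) If $\rho>1$, replayed heads almost surely have linear regret under every predictable feature sequence.*

For $\alpha=1/2$, the range is $(\rho_-,\rho_+)=(2/3,\,6/5)$. When $1<\rho<6/5$, replay therefore turns sublinear regret into linear regret. No choice of $\alpha$ lets the plain step reach $\rho=4/3$.

**Where the thresholds come from.** By (1), a correction factor $\rho$ needs features of order $t^a$. The steps can raise $W_t^2$ to order at most $\sum_{s\le t}\eta_s\asymp t^{1-\alpha}$, which requires $a\le(1-\alpha)/2$. When the features shrink, the head grows, and a nonzero gradient moves the predictor by about $\eta_t\theta_t^2\approx t^{-\alpha-2a}$. These moves diverge if $a<-\alpha/2$. Appendix A.5 makes both arguments rigorous.

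## 6 Conclusion

With a wide linear representation, BayesianSPO keeps a decision-focused correction through the motion of its features relative to its stale heads. Rebuilding the heads removes this mechanism. The step size limits how large a correction it can support, and preconditioning attains the full range in the courier problem.

**Limitations.** (i) The positive results use a warm start, and Theorem 2 is local. (ii) Condition (4) is shown to be sharp only in dimension one, and the endpoints $\rho_\pm$ are not settled. (iii) The results are asymptotic and concern plain gradient steps with posterior-mean completion. They do not say how much of the finite-horizon gain in [8], obtained with Adam, comes from drift.

**Future work.** The main open questions are the sharp spectral condition in higher dimensions and the corresponding range for Adam.

## A Proofs

Section A.2 proves the drift law by controlling the slow state and the representation error together. Sections A.3 and A.4 verify its assumptions. The lower bounds in Section A.5 are independent of it.

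### A.1 Reversion to least squares

*Proof of Proposition 1.* In case (a), let $W$ be the limit. Cesàro averaging gives

$$A_{t,i}=W^\top X_{t,i}W+o(t),\qquad A_{t,i}\theta_{t,i}=W^\top X_{t,i}\hat u_{t,i}+o(t).$$

Both claims follow because $X_{t,i}/t$ is eventually uniformly positive definite and $\hat u_{t,i}$ is bounded.

In case (b), put $\tilde X=X_{t,i}+\lambda(W_tW_t^\top)^{-1}=X_{t,i}+o(t)$. Then $u_{t,i}=\tilde X^{-1}X_{t,i}\hat u_{t,i}$ and $\sigma_{t,i}^2=x_t^\top\tilde X^{-1}x_t$, which give both claims. □

### A.2 The drift law

*Proof of Theorem 1.* Constants do not depend on $t_0$. The notation $o(1)$ refers to $t_0\to\infty$, uniformly in $t\ge t_0$. By the law of large numbers, we may condition on $y_{t_0}=y^0+o(1)$ and $\Xi_{t_0}=\Xi^0+o(1)$, where $\Xi^0=W_1^{-1}Z^0$. We first treat update (2).

**Exact recursions.** Put $f_t=Z_t^\top x_t$, so that $\sigma_{t,i}^2=f_t^\top Q_{t,i}^{-1}f_t/t$. Let $\Delta_t$ have columns

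$$\mathbf 1\{i\in S_t\}\,\frac{c_{t,i}-p_{t,i}}{1+\sigma_{t,i}^2}\,Q_{t,i}^{-1}f_t,$$

and let $D_t$ be its first $d$ columns. The Sherman–Morrison formula gives $\Theta_{t+1}=\Xi_t(V_t+\Delta_t/t)$. Hence

$$\begin{aligned}\Xi_{t+1}&=\Xi_t(I+D_t/t),\qquad V_{t+1}=(I+D_t/t)^{-1}(V_t+\Delta_t/t),\\(t+1)Q_{t+1,i}&=(I+D_t/t)^\top\big(tQ_{t,i}+\mathbf 1\{i\in S_t\}f_tf_t^\top\big)(I+D_t/t).\end{aligned}\tag{6}$$

**Envelopes and stopping.** Choose $\underline a<a_-$ and $\bar a>a_+$ that still satisfy (4). Adding the two inequalities gives $\bar a-\underline a<1/5$. Set $M_t=(t/t_0)^{-\underline a}$ and $m_t=(t/t_0)^{-\bar a}$. For some $\kappa\in(0,1/10]$,

$$\frac{\eta_tM_t^4}{m_t^2}\le Ct^{-\kappa},\qquad \frac{M_t}{m_t^3\eta_tt}\le Ct^{-\kappa},\qquad 1\le\frac{M_t}{m_t}\le t^{1/5}.\tag{7}$$

Define the errors

$$E_t=Z_t-Z^*(V_t),\qquad N_t=E_t\Xi_t^{-1}=W_t-Z^*(V_t)\Xi_t^{-1}.$$

By Assumption 3, we can choose $e_0$ strictly above the limiting value of $\|N_{t_0}\|$ so that

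$$\{(Z^*(V^0)+N\Xi^0)V^0:\|N\|\le e_0\}\subset\mathcal U.\tag{8}$$

With $\omega=t_0^{\kappa/2}$, set

$$e_t=\max\{e_0(t/t_0)^{-\omega},\,t^{-\kappa/4}\},\qquad B_t=e_t/M_t,\qquad L_t=\|N_t\|^2/B_t^2 .$$

For large $t_0$, we have $L_{t_0}<\bar L$ for a constant $\bar L\in(0,1)$. Let $T_*$ be the first time $t\ge t_0$ at which one of the following fails:

1. $y_t$ lies in a fixed compact neighborhood of the closure of the flow trajectory, inside the domain of $F$.
2. $\|\Xi_t\|_{\rm op}\le C_1M_t$ and $\|\Xi_t^{-1}\|_{\rm op}\le C_1/m_t$.
3. $L_t\le1$.

The constant $C_1$ is fixed below and depends only on the flow, the chosen exponents and $\Xi^0$.

For $t<T_*$, we have $\|E_t\|\le C_1e_t$, so $Z_t$ and $\Delta_t$ are bounded. Thus $\sigma_{t,i}=O(t^{-1/2})$ and $p_t^+-p_t=\Delta_t^\top f_t/t=O(1/t)$. Round $t$ is therefore $\zeta_t$-perturbed, with $\zeta_t=O(t^{-1/2}\log t)$.

We also have $U_t\in\mathcal U$ for $t<T_*$. Up to time $t_0(1+\omega^{-1/2})$, the quantities $V_t$, $\Xi_t$ and $M_t$ change by $o(1)$, so this follows from (8). Afterwards $e_t=o(1)$, while $Z^*(V_t)V_t$ lies in a compact subset of $\mathcal U$.

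**The slow state follows the flow.** Expanding (6) and using Assumption 1 gives

$$y_{t+1}=y_t+\frac{F(y_t)+\pi_t}{t},\qquad D_t=D(y_t)+\pi_t'.$$

Each of $\pi_t,\pi_t'$ is a bounded martingale difference plus a term of order $e_t+\zeta_t$. Both $\sum_{t\ge t_0}(e_t+\zeta_t)/t$ and $\sum_{t\ge t_0}t^{-2}$ are $o(1)$. By Doob's inequality, the partial sums of $\pi_t/t$ and $\pi_t'/t$, stopped at $T_*$, are uniformly $o(1)$ with probability $1-o(1)$. They also converge almost surely.

Work on this event and measure time by $\tau=\log(t/t_0)$. On a window of fixed length, Gronwall's inequality shows that $y_t$ follows the flow from the start of the window up to error $o(1)$. An initial window brings it arbitrarily close to $y^*$. Choose the later windows long enough for the flow to halve the distance to $y^*$. The distances at their endpoints satisfy $d_{j+1}\le d_j/2+o(1)$. It follows that $y_t=y(\tau)+o(1)$ for all $t\le T_*$.

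In the same way, on each window the product of the factors $I+D_t/t$ follows the solution of $\dot\Phi=\Phi D(y(\tau))$ started at $I$, up to error $o(1)$. Write $D^*=D(y^*)$. By the spectral radius formula, some window length $\tau_1$ satisfies

$$\|e^{\tau_1D^*}\|_{\rm op}<e^{-\underline a\tau_1},\qquad \|e^{-\tau_1D^*}\|_{\rm op}<e^{\bar a\tau_1}.$$

Since $D(y(\tau))\to D^*$, the window products and their inverses obey these bounds after a fixed number of windows. Multiplying them proves condition 2 for $t\le T_*$ and fixes $C_1$. Thus only condition 3 can fail at $T_*$.

**The representation error stays in its envelope.** Let $\mu_t=\eta_tm_t^2$. From (7) and $e_t\ge t^{-\kappa/4}$,

$$\frac1{m_tt}\le Ct^{-3\kappa/4}\mu_tB_t,\qquad \eta_t^2M_t^2\le Ct^{-\kappa/2}\mu_tB_t^2,\qquad \frac{\eta_t}{B_t^2}\le Ct^{-\kappa/2},\qquad \frac1t\le Ct^{-\kappa}\mu_t .$$

We also have $\mu_t\le\eta_tM_tm_t\le Ct^{-\kappa}$. For $t<T_*$, equations (2) and (6) and the Lipschitz property of $Z^*$ give

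$$N_{t+1}=N_t-\eta_tx_t(\Theta_tg_t)^\top+O\big(1/(m_tt)\big).\tag{9}$$

Now $N_t\Theta_t=E_tV_t$ and $B_t^2/B_{t+1}^2=1+O(\omega/t)=1+O(t^{-\kappa/2}\mu_t)$. Squaring (9) therefore yields

$$L_{t+1}-L_t=-\frac{2\eta_t}{B_{t+1}^2}\,x_t^\top E_tV_tg_t+O(t^{-\kappa/2}\mu_t).\tag{10}$$

In particular, $|L_{t+1}-L_t|\le Ct^{-\kappa/2}$.

Suppose $L_t\ge\bar L$, and put $J_t=\eta_t\|E_t\|^2/B_t^2$. Condition 2 gives $\|E_t\|\ge m_tB_t/C$. Hence $J_t\ge\mu_t/C$, and $\|E_t\|^2\ge t^{-\kappa/2-2/5}/C$, which dominates $\zeta_t$. For large $t_0$, Assumption 2 and (10) imply

$$\mathbb E_t[L_{t+1}-L_t]\le-\gamma J_t,\qquad (L_{t+1}-L_t)^2\le Ct^{-\kappa/2}J_t,$$

where $\mathbb E_t$ conditions on the rounds before $t$.

Fix $t'\ge t_0$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp(t'^{\kappa/4}L_t)$ is a supermartingale from time $t'$ until $L_t<\bar L$ or $t=T_*$. An excursion above $\bar L$ starts at height at most $\bar L+o(1)$. By the maximal inequality, the probability that any excursion exceeds $1$ is at most

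$$\sum_{t'\ge t_0}\exp\big(-t'^{\kappa/4}(1-\bar L)/2\big)=o(1).$$

Thus $T_*=\infty$ with probability $1-o(1)$.

**The limit.** On this event, $E_t\to0$. The tails of the perturbation sums vanish, so the window errors tend to zero as $t\to\infty$. Therefore $y_t\to y^*$ and $\Xi_t^{-1}\Xi_{\lfloor st\rfloor}\to\exp(D^*\log s)$, uniformly for bounded $s\ge1$. The two limits in the theorem follow from $U_t=Z_tV_t$ and $W_t=Z_t\Xi_t^{-1}$.

At equilibrium, $\Delta=D^*V^*$. Hence $D^*=0$ if and only if $\Delta=0$, which holds if and only if every $\delta_i(U^*)=0$.

**The preconditioned step.** Multiplying (5) by $\Xi_{t+1}$ gives

$$E_{t+1}=E_t-\eta_tx_t(V_tg_t)^\top+O(1/t).$$

Repeat the proof with $N_t=E_t$ and $m_t=M_t=1$, replacing $\Xi^0$ by $I$ in (8) and omitting condition 2. Then (7) holds for every $\alpha\in(0,1)$, and $\Xi_t$ remains invertible by (6). □

### A.3 Near-linear costs

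*Proof of Theorem 2.* Write $\nu=Z_\nu V_\nu$, where $Z_\nu$ is its first $d$ columns. Let $\mathcal U$ be the ball of radius $r$ around $\nu$, and $\mathcal V$ the ball of radius $r'$ around $V_\nu$. We choose $r$ small, then $r'\ll r$, then $\varepsilon_0\ll r'$. Implied constants do not depend on these choices.

**Assumption 1.** On $\mathcal U$, the vectors $U(w-w')$ are bounded away from zero by (N1). Since $x'$ is bounded with bounded density, $\Pr(|x^\top U(w-w')|\le\zeta)=O(\zeta)$. A union bound over pairs of actions proves the assumption. Also $\Sigma_i(\nu)\succ0$, since hyperplanes have probability zero.

**Assumption 2.** Given $x$, put $e=((U-\nu)^\top x-\varepsilon\psi(x))_S$. The two solver inputs are $p-e+\xi_S$ and $p+e-\xi_S$. Since the noise is even,

$$\mathbb E[g\mid x]=\nabla\Gamma_{S,p}(-e)-\nabla\Gamma_{S,p}(e)=-\Big(\int_{-1}^1\nabla^2\Gamma_{S,p}(se)\,ds\Big)e.\tag{11}$$

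The function $\Gamma_{S,p}$ is a Lipschitz function convolved with a $C^3$ density. Its Hessian is therefore Lipschitz in $(p,v)$ on bounded sets.

Take $U,U'\in\mathcal U$. They select different actions with probability $O(\|U-U'\|)$, and (11) is always $O(r)$. When they select the same action, the matrix in (11) is Lipschitz in the predictor. It equals $2H_x+O(r)$, with $S$ equal to the choice of $\nu$, outside a set of probability $O(r)$. Hence

$$G(U)-G(U')=\mathcal H(U-U')+O(r\|U-U'\|),\qquad \mathcal H(E)=2\,\mathbb E\big[x\,(H_x(E^\top x)_S)^\top\big],$$

and $G(\nu)=O(\varepsilon)$. By (N2), for some $\gamma>0$ and all $V\in\mathcal V$,

$$\langle G(ZV)-G(Z'V),(Z-Z')V\rangle\ge\gamma\|Z-Z'\|^2\qquad\text{whenever }ZV,Z'V\in\mathcal U .$$

So $Z\mapsto G(ZV)V^\top$ is Lipschitz and strongly monotone on a ball of radius $r/C$ around $Z_\nu$. Its value at the center is $O(\|V-V_\nu\|+\varepsilon)$. It therefore has a unique zero $Z^*(V)=Z_\nu+O(\|V-V_\nu\|+\varepsilon)$ in that ball, and $Z^*$ has Lipschitz constant $O(1)$.

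This proves Assumption 2 for $\zeta=0$. A perturbation changes $g$ only if it changes the action, or if two actions differing on $S$ are within $O(\zeta)$ of a tie under $2p-\bar c$. Both events have probability $O(\zeta)$, the second because of the noise density.

**Assumption 3.** Let $y_\nu=(V_\nu,(Z_\nu^\top\Sigma_i(\nu)Z_\nu)_i)$, and work within distance $r'$ of it. Call a function *negligible* if it has Lipschitz constant $O(r)$ and is $O(\varepsilon)$ at $y_\nu$. With $Z=Z^*(V)$ and $U=ZV$,

$$\delta_i(U)=\Sigma_i(U)(\nu_i-u_i)+\varepsilon\,\mathbb E[x\psi_i(x);\,i\in S],\qquad Q_i^{-1}Z^\top\Sigma_i(U)=Z_\nu^{-1}+O(r).$$

Up to negligible terms, it follows that

$$\Delta=V_\nu-Z_\nu^{-1}ZV,\qquad D=I-Z_\nu^{-1}Z,\qquad \Delta-DV=V_\nu-V .$$

Write $F(y)=\mathcal T(y)-y$. The $V$-component of $\mathcal T$ has Lipschitz constant $O(r)$. Its $Q$-components have Lipschitz constant $O(1)$ in $V$ and $O(r)$ in $Q$. For a large constant $C_2$ and small $r$, the map $\mathcal T$ is thus a $\frac12$-contraction in the norm $C_2\|V\|+\|Q\|$.

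Since $\mathcal T(y_\nu)=y_\nu+O(\varepsilon)$, it has a fixed point $y^*=y_\nu+O(\varepsilon)$. Solutions starting within $r'/4$ of $y_\nu$ in this norm approach $y^*$ at rate $e^{-\tau/2}$. The logged fit is $\nu+O(\varepsilon)$, so $y^0=y_\nu+O(\varepsilon_0)$ and $Z^0-Z^*(V^0)=O(\varepsilon)$. This proves Assumption 3.

Finally, $D(y^*)=O(\varepsilon)$ gives (4), and $G(U^*)U^{*\top}=0$ by the definition of $Z^*$. □

**Remark 1 (Checking curvature).** When one arm is selected, $H_x$ is that arm's noise density evaluated at the gap to the runner-up. Given (N1), condition (N2) then holds if each arm is selected, with positive probability, at a gap where its density is positive.

For general $\mathcal W$, suppose the noise density is positive on a sufficiently large cube centered at zero. Every feasible pattern on $S$ is then optimal somewhere in the cube. Each wall between patterns contributes to $e^\top H_xe$ unless $e$ is parallel to it. Thus $e^\top H_xe=0$ forces $e^\top(w-w')=0$ for the selected $w$ and every $w'\in\mathcal W$. Hence (N2) holds if the vectors $\nu(w-w')_+$ span $\mathbb R^d$, where $w$ ranges over actions selected with positive probability and $w'\in\mathcal W$.

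*Proof of Corollary 1.* The matrix $\nu$ has columns $(1,1)$ and $(1,-1)$. It satisfies (N1), and (N2) follows from Remark 1. At $U=\nu$, expression (11) vanishes for $s\ge-\frac12$. For $s<-\frac12$, the predicted gap exceeds $1$, so both solver calls return arm 1 and $g=0$. Hence $G(\nu)=0$.

Here $V=I$, so $U^*=\nu$ by uniqueness of the zero. The predictor $\nu$ makes optimal decisions and the UCB bonus vanishes, which gives $R_T=o(T)$.

Now suppose that a run as in Proposition 1 has $R_T=o(T)$. Its wrong decisions then have density zero. Its least-squares fits therefore converge to the fits on $[-1,0]$ and $[0,1]$, which are

$$1+s-\varepsilon\big(\tfrac14+\tfrac32s\big)\qquad\text{and}\qquad1-s .$$

By Proposition 1, its predictions converge to these lines and its bonus vanishes. The lines cross at $s=\varepsilon/(8-6\varepsilon)>0$. A positive fraction of decisions is then wrong, a contradiction. □

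### A.4 Convergence inside the range

*Proof of Theorem 3(a) and the first claim of (c).* Let $\mathcal U$ be a large bounded open interval and $Z^*=1$. A perturbation changes the action only if $|ux-1|\le\zeta$, which proves Assumption 1.

For Assumption 2, first let $u>1$. The event $g=-1$ requires $1\le x\le1+\zeta$. On the other hand, $g=1$ whenever

$$\frac{2-k_0}{2u-k_0}+\frac{2\zeta}{k_0}<x<\frac{1-\zeta}{u}.$$

This interval stays away from zero and has length at least $k_0(u-1)/(u(2u-k_0))-O(\zeta)$.

Next let $u<1$. The event $g=1$ requires $0\le k_0(1-x)\le2\zeta$. We have $g=-1$ whenever $1<x\le2$ and $ux<1-\zeta$, an interval of length at least $\min\{1,1-u\}-O(\zeta)$. In both cases, the density bounds give

$$(u-1)\,\mathbb E[xg]\ge\gamma(u-1)^2-C\zeta .$$

Write $\Sigma=\mathbb E[x^2;\,x<1]$. Then $\delta(1)=\Sigma(1/\rho-1)$, and (3) becomes

$$\dot Q=Q^*-Q,\qquad Q^*=\Sigma(2/\rho-1).$$

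For $\rho<2$, the equilibrium $Q^*$ is positive and attracts every $Q>0$ exponentially. The logged slope is positive, so Assumption 3 holds.

Finally, $\Lambda=-\delta(1)/Q^*=a$. Condition (4) reads $-\alpha/2<a<(1-\alpha)/2$, which is equivalent to $\rho_-<\rho<\rho_+$. Theorem 1 gives $u_t\to1$ and a vanishing bonus, so $R_T=o(T)$. Multiplying the feature ratios over dyadic windows gives $|W_t|=t^{a+o(1)}$. □

### A.5 Lower bounds

Let $I_t$ indicate that the learner drives. With stale or replayed heads, its score is $\tilde u_tx_t$, where

$$\tilde u_t=u_t-\beta_t|W_t|/\sqrt{A_t}$$

is predictable. For each $\zeta>0$, the conditional expected regret is bounded away from zero when $|\tilde u_t-1|\ge\zeta$. The martingale strong law therefore gives, almost surely on $\{R_T=o(T)\}$,

$$\tilde u_t\to1\ \text{ and }\ I_t=\mathbf 1\{x_t<1\}\quad\text{outside a set of rounds of density zero.}\tag{12}$$

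For stale heads, put $P_t=\theta_t^2A_t$. The head update gives

$$\frac{A_{t+1}}{A_t}=1+I_t\sigma_t^2,\qquad p_t^2=\sigma_t^2P_t,\qquad P_{t+1}-P_t=I_t\Big(c_t^2-\frac{(c_t-p_t)^2}{1+\sigma_t^2}\Big).\tag{13}$$

The last formula is the recursive-residual identity [5]. It implies $\lambda\theta_t^2\le P_t\le Ct$, so update (2) keeps the features polynomially bounded.

For any polynomially bounded features, the first identity gives $\sum_{t\le T}I_t\log(1+\sigma_t^2)=O(\log T)$. Hence, for each $\zeta>0$,

$$\#\{t\le T:\ I_t=1,\ (1+\beta_t)\sigma_t>\zeta\}=O(\log^3T).\tag{14}$$

**Lemma 1 (Sublinear regret forces growth).** *Let the heads be stale and the features predictable and polynomially bounded. Almost surely on $\{R_T=o(T)\}$, we have $\rho<2$ and*

$$\liminf_{T\to\infty}\frac{\log A_T}{\log T}\ge1+2a .$$

*Proof.* We have $p_t-x_t=(\tilde u_t-1)x_t+\beta_t\sigma_t$. By (12) and (14), both $p_t-x_t$ and $\sigma_t$ tend to zero on driven rounds outside a set of density zero. The increments of $P_t$ are bounded above, so

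$$\limsup P_T/T\le\mathbb E[2xc-x^2;\,x<1]=Q^*.$$

Fix $Q>\max\{Q^*,0\}$. By (13), eventually

$$\log(A_{t+1}/A_t)\ge I_t\log\Big(1+\frac{\min\{p_t^2,4\}}{Qt}\Big).$$

The averages of $I_t\min\{p_t^2,4\}$ converge to $\Sigma$. Summation by parts gives $\liminf\log A_T/\log T\ge\Sigma/Q$.

If $\rho\ge2$, then $Q^*\le0$, and letting $Q\downarrow0$ contradicts polynomial boundedness. Otherwise, let $Q\downarrow Q^*$ and use $\Sigma/Q^*=\rho/(2-\rho)=1+2a$. □

This proves the second claim of Theorem 3(c).

*Proof of Theorem 3(b), upper threshold.* Let $\rho>\rho_+$ and suppose $R_T=o(T)$. Lemma 1 gives $\rho<2$, so $a>(1-\alpha)/2>0$. It also gives $\theta_t^2=P_t/A_t\to0$.

Monotonicity of the solver gives $g_t(p_t^+-c_t)\ge0$, and hence $-g_tp_t^+\le|c_t|$. Therefore

$$W_{t+1}^2-W_t^2=-2\eta_tg_tp_t^++\eta_t^2x_t^2g_t^2\theta_{t+1}^2\le C\eta_t$$

for large $t$. Thus $W_T^2=O(T^{1-\alpha})$ and $A_T=O(T^{2-\alpha})$. Lemma 1 now gives $1+2a\le2-\alpha$, a contradiction. □

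*Proof of Theorem 3(b), lower threshold.* Let $\rho<\rho_-$ and suppose $u_t\to1$. For each small $\zeta>0$, a late wrong decision either has $|x_t-1|\le3\zeta$ or is counted in (14). So $R_T=o(T)$.

The predictions are now bounded, so the increments of $P_t$ are bounded on both sides. The argument of Lemma 1 then gives $P_t/t\to Q^*>0$. By (13), $\sigma_t^2=(1+o(1))x_t^2/(Q^*t)$, and thus $A_t=t^{1+2a+o(1)}$. Since $a<-\alpha/2$,

$$\theta_t^2=t^{-2a+o(1)},\qquad \eta_t\theta_{t+1}^2\to\infty .$$

The post-update slope $u_t^+=W_t\theta_{t+1}=u_t(1+O(1/t))$ also tends to $1$, and

$$u_{t+1}=u_t^+-\eta_tx_tg_t\theta_{t+1}^2 .$$

For large $t$ and $x_t\le\frac12$, both solver inputs are below $1$, so $g_t=0$. Every late nonzero gradient therefore moves the slope by at least $\eta_t\theta_{t+1}^2/2$, which diverges. Convergence forces $g_t=0$ eventually. Then $W_t$ is eventually constant and $\theta_t=u_t/W_t$ is bounded, a contradiction. □

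*Proof of Theorem 3(d).* With replay,

$$u_t=\frac{W_t^2X_t}{\lambda+W_t^2X_t}\,\hat u_t .$$

A prior can thus only shrink the least-squares slope, which is the scalar case of the posterior bound in [7]. If $R_T=o(T)$, then (12) gives $\hat u_t\to1/\rho$. Hence $\limsup\tilde u_t\le\limsup u_t\le1/\rho<1$, contradicting (12). □
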